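\documentclass[aps,pra,floatfix]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\att}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Largest attractors of replicator dynamics with turnover:\\
a sharp threshold and a two-thirds law for matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the replicator equation with turnover, in which players leave at rate
$\chi$ and newcomers draw their strategy from a fixed prior of full support. We
ask how complicated the long-term dynamics can be, in the worst case over all
games with payoff range $\Delta$. For two-player and three-player games within
one population, we prove that convergence to a unique equilibrium is guaranteed
if and only if $\chi\ge\Delta$. Below this threshold, for two-player games with
$n$ strategies and a uniform prior, we determine the largest possible dimension
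of the attractor. Up to absolute constant factors and rounding, it equals
$\min\{n,z^{2/3}\}$, where $z=n(\Delta-\chi)^2/(\chi\Delta)$. The lower bound is
attained by structurally stable chaotic attractors. In the same class of games,
the threshold also separates polynomial-time from PPAD-hard computation of
approximate equilibria. Finally, in $N$-player games with $\chi\ge\Delta$, the
attractor has dimension at most $N-1$, whatever the number of strategies.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An equilibrium describes a population of adaptive players only if the adaptation
process settles on it. This often fails. The replicator equation
\cite{HofbauerSigmund} is chaotic already in simple games \cite{Sato}, and with
enough strategies it can approximate essentially arbitrary flows \cite{Andrade}.
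Simulations of related learning rules in large games display attractors of very
high dimension \cite{GallaFarmer}.

Real populations, however, lose experienced players and gain naive ones. Juul,
Kianercy, Bernhardsson, and Pigolotti \cite{Juul} showed that, for players who
learn by imitation, this leads to the equation
\begin{equation}\label{repl}
\frac{d}{dt}x_i=x_i(\pi_i-\bar\pi)+\chi(x_i^0-x_i),\qquad i=1,\dots,n .
\end{equation}
Here $x_i$ is the frequency of strategy $i$, $\pi_i(\mathbf{x})$ its payoff,
$\bar\pi=\sum_ix_i\pi_i$, $\chi>0$ the turnover rate, and $\mathbf{x}^0$ the
prior of the newcomers. They called the rest points turnover equilibria and used
them to explain bids in online auctions. They found that turnover damps the
oscillations of rock-paper-scissors and matching pennies, and argued that every
trajectory of Eq.~\eqref{repl} approaches an equilibrium or a closed orbit.

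The same equation describes selection with house-of-cards mutation
\cite{Kingman} and learning with drift \cite{Gale}. It is a gradient system when
the payoff matrix is symmetric \cite{Hofbauer85}, and it converges in zero-sum
games \cite{Abe}. Other stabilizing effects of the last term are studied in
Refs.~\cite{Bomze,Bauer}, while limit cycles occur for small $\chi$ in
non-zero-sum versions of rock-paper-scissors \cite{Mobilia,Toupo}. For very large
$\chi$, convergence follows by treating selection as a perturbation. Two
questions remain. How much turnover is needed to stabilize every game? And how
much complexity survives when there is less?

In this paper, we answer both questions for two-player games. The critical
turnover rate is exactly the payoff range $\Delta$. Below it, for a uniform
prior, the largest attractor dimension that $n$ strategies can produce is
\begin{equation}\label{law0}
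D\asymp\min\left\{n,\;
\left[\frac{n(\Delta-\chi)^2}{\chi\Delta}\right]^{2/3}\right\},
\end{equation}
up to absolute constant factors and rounding. Any fixed turnover rate thus
reduces the $n-1$ degrees of freedom of every such game to $O(n^{2/3})$. In some
games a fixed fraction of these remain chaotic, so that the alternative between
equilibria and closed orbits proposed in Ref.~\cite{Juul} fails for every
$\chi<\Delta$. To our knowledge, neither the exact threshold nor a dimension
bound sublinear in $n$ was known.

We set up the notation in Section~\ref{model}. Section~\ref{two} treats
two-player games within one population. Sections~\ref{twopop} and \ref{many}
extend the threshold to two populations and to many players. The longer proofs
are given in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

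In a two-player game, players of one population are paired at random, so that
$\pi_i=\sum_jA_{ij}x_j$ for an arbitrary $n\times n$ matrix $A$. The
\emph{payoff range} is the most that a player can gain by changing strategy,
\begin{equation}
\Delta=\max_{i,j,l}\,(A_{il}-A_{jl}).
\end{equation}
We assume throughout that $\Delta>0$ and $\kappa=\min_ix_i^0>0$. For the uniform
prior, $\kappa=1/n$. The results are expressed in terms of
\begin{equation}\label{z}
z=\frac{(\Delta-\chi)_+^2}{\kappa\chi\Delta},
\end{equation}
where $a_+=\max\{a,0\}$. Adding a constant to a column of $A$ does not change
Eq.~\eqref{repl}, and dividing $A$ and $\chi$ by $\Delta$ only rescales time. In
the proofs we therefore take, unless stated otherwise,
\begin{equation}\label{norm}
0\le A_{ij}\le1,\qquad \Delta=1,\qquad \epsilon=(1-\chi)_+,\qquad
z=\frac{\epsilon^2}{\kappa\chi}.
\end{equation}

Since $\dot x_i\ge\chi x_i^0-(1+\chi)x_i$, the flow $\phi_t$ maps the simplex
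$\Sigma$ into its interior. A turnover equilibrium exists by Brouwer's theorem.
The \emph{global attractor} $\att=\bigcap_{t\ge0}\phi_t(\Sigma)$ is a compact
invariant subset of the interior. It attracts all trajectories and contains all
equilibria, cycles, and chaotic attractors. We write $\dim\att$ for its
Hausdorff dimension.

Let $r_i=\chi x_i^0/x_i$ be the inflow of newcomers per player of strategy $i$.
Note that $r_i\ge\kappa\chi$. Equation~\eqref{repl} reads
\begin{equation}\label{logs}
\frac{d}{dt}\ln x_i=\pi_i-\bar\pi-\chi+r_i .
\end{equation}
We write an infinitesimal perturbation of a trajectory as $\delta x_i=x_iu_i$,
with $\sum_ix_iu_i=0$. It obeys
\begin{equation}\label{var}
\dot u_i=\delta\pi_i-\delta\bar\pi-r_iu_i ,
\end{equation}
where $\delta\pi_i$ and $\delta\bar\pi$ are the induced first-order changes of
the payoffs. Its squared length in the Fisher-Shahshahani metric
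\cite{Shahshahani} is $\sigma^2=\sum_ix_iu_i^2$. Equations~\eqref{logs} and
\eqref{var} give, for any payoff functions,
\begin{equation}\label{fisher}
\frac{d}{dt}\sigma^2=\sum_ix_iu_i^2\,(\pi_i-\bar\pi-\chi-r_i)
+2\sum_ix_iu_i\,\delta\pi_i .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two-player games}\label{two}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Fast turnover}

\begin{theorem}\label{thm:conv}
In every two-player game with $z<1/2$, the turnover equilibrium is unique and
all trajectories converge to it exponentially fast. In particular, this holds
for every prior of full support when $\chi\ge\Delta$.
\end{theorem}

\noindent\emph{Proof.}
We have $\delta\pi_i=\sum_jx_j(A_{ij}-\pi_i)u_j$. A random variable with values
in $[0,1]$ and mean $\pi_i$ has variance at most $\pi_i(1-\pi_i)$. By the
Cauchy-Schwarz inequality, $(\delta\pi_i)^2\le\pi_i(1-\pi_i)\sigma^2$, and hence
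\begin{equation}\label{amgm}
2u_i\,\delta\pi_i\le(1-\pi_i)u_i^2+\pi_i\sigma^2 .
\end{equation}
When this is inserted in Eq.~\eqref{fisher}, all payoffs cancel:
\begin{equation}\label{key}
\frac{d}{dt}\sigma^2\le\sum_ix_iu_i^2\,(\epsilon-r_i).
\end{equation}
This inequality holds for every $\chi$.

Next, $\pi_i-\bar\pi=\sum_{j\ne i}x_j(\pi_i-\pi_j)\le1-x_i$, so
Eq.~\eqref{logs} gives
\begin{equation}
\dot r_i\ge r_i(x_i-\epsilon-r_i)\ge\kappa\chi-r_i(\epsilon+r_i).
\end{equation}
The condition $z<1/2$ means $2\epsilon^2<\kappa\chi$. We can thus choose
$\hat r>\epsilon$ with $\hat r(\epsilon+\hat r)<\kappa\chi$. The set of interior
states with all $r_i\ge\hat r$ is convex and forward invariant, and it is reached
from every state within a bounded time. By Eq.~\eqref{key}, the flow shrinks the
Fisher length of any segment in this set at rate at least $(\hat r-\epsilon)/2$.
Applying this to segments with one end at an equilibrium proves the theorem, and
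shows that $\att$ is a point. \hfill$\square$

\medskip
The constant $1/2$ cannot be replaced by any number above $1$. For the $2\times2$
identity matrix and a uniform prior, $\dot x_1=(2x_1-1)[x_1(1-x_1)-\chi/2]$,
which has three equilibria exactly when $z>1$.

\subsection{Dimension of the attractor}

When $z$ is large, turnover no longer forces convergence. It still limits the
number of directions in which the population can keep moving.

\begin{theorem}\label{thm:dim}
There is an absolute constant $C$ such that, for every two-player game, every
prior of full support, and every $\chi>0$,
\begin{equation}\label{upper}
\dim\att\le C z^{2/3}\qquad\text{and}\qquad
\dim\att\le1+\left(\frac{3\Delta}{2\kappa\chi}\right)^{2/3}.
\end{equation}
\end{theorem}

The exponent has a simple heuristic explanation. For $\chi<1$, a few successful
strategies can hold a fraction of order $\epsilon$ of the population, however rare
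they are among newcomers. This is the condensation known from Eigen's error
threshold \cite{Eigen} and from Kingman's model \cite{Kingman}. If $k$ strategies
share this fraction, turnover damps each of them at a rate
$r_i\sim\kappa\chi k/\epsilon$. The bulk of the eigenvalues of a $k\times k$
matrix with bounded entries is at most of order $\sqrt k$. The game can therefore
amplify of order $k$ modes at a rate of at most $\epsilon/\sqrt k$. The two rates
balance at $k^{3/2}\sim z$.

The proof, given in Appendix~\ref{app:volume}, must also cover trajectories on
which the condensed strategies keep changing. As in the theory of the
Navier-Stokes equations \cite{CFT}, we show that $k$-dimensional volumes
contract. Equation~\eqref{key} alone is too weak for this, since it lets volumes
grow at a rate of order $\epsilon k$. We instead measure each volume element in a
metric optimized for that element, which reduces the factor $k$ to $\sqrt k$.

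\subsection{Chaos below the threshold}

We now show that the dimensions allowed by Theorem~\ref{thm:dim} can carry
prescribed dynamics. Say that a polynomial vector field $F$ on $\mathbb{R}^p$ has
\emph{size} $d=p+4g+1$ if it can be evaluated with $g$ multiplications, where
additions and multiplications by constants are not counted. A manifold is locally
invariant if trajectories can leave it only through its boundary.

\begin{theorem}\label{thm:chaos}
Let the prior be uniform on $n$ strategies, and let $0<\chi<\Delta$.

(a) Let $F$ have size $d$, with $n>5d$ and $z\ge100\,d^{3/2}$. For every closed
ball $B\subset\mathbb{R}^p$ and every tolerance, there is a two-player game with
payoff range $\Delta$ for which Eq.~\eqref{repl} has a locally invariant,
normally attracting manifold parametrized by $B$. On this manifold, after a
constant rescaling of time, the vector field agrees with $F$ in the $C^1$ norm
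within the given tolerance.

(b) There is an absolute constant $c>0$ such that, for every integer
$1\le\ell\le c\min\{n,z^{2/3}\}$, some two-player game with payoff range $\Delta$
has a transitive hyperbolic attractor with $\ell$ expanding directions. Its
Hausdorff dimension is at least $\ell+1$.
\end{theorem}

The construction can be found in Appendix~\ref{app:chaos}. Being hyperbolic, the
attractor in (b) persists under small changes of the payoffs, the prior, and the
turnover rate.

Let $D$ be the supremum of $\dim\att$ over two-player games with $n$ strategies,
payoff range $\Delta$, and uniform prior. Taking $C\ge1$,
Theorems~\ref{thm:dim} and \ref{thm:chaos} give the precise form of
Eq.~\eqref{law0}:
\begin{equation}\label{law}
\left\lfloor c\min\{n,z^{2/3}\}\right\rfloor\le D\le C\min\{n,z^{2/3}\}
\qquad\text{for all } n\ge2 \text{ and }\chi>0 .
\end{equation}
For large $n$, the ratio $D/n^{2/3}$ behaves as an order parameter. It vanishes
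like $(\Delta-\chi)^{4/3}$ at the threshold, and the transition is rounded over a
window of width of order $\Delta/\sqrt n$. At the other end, a dimension
proportional to $n$ is possible exactly when $\chi=O(\Delta/\sqrt n)$.

\subsection{Computing the turnover equilibrium}

To compare the model with data, one has to find a turnover equilibrium. The
difficulty of this task changes at the same threshold.

\begin{theorem}\label{thm:ppad}
Fix a rational $\chi>0$ and let the prior be uniform. Given a rational
$n\times n$ matrix with entries in $[0,1]$, consider the problem of finding a
state at which $|\dot x_i|\le x_i/n$ for all $i$. This problem can be solved in
polynomial time if $\chi\ge1$, and it is PPAD-hard if $\chi<1$.
\end{theorem}

In the second case the problem is at least as hard as finding a Nash equilibrium
of an arbitrary two-player game \cite{CDT}. The proof is in
Appendix~\ref{app:ppad}.

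%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Games between two populations}\label{twopop}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider two populations with states $\mathbf{x}$ and $\mathbf{y}$ and payoffs
$\pi^x=A\mathbf{y}$ and $\pi^y=B\mathbf{x}$. Each obeys Eq.~\eqref{repl} with its
own prior. Let $\chi_x,\chi_y>0$ be the turnover rates and $\Delta_x,\Delta_y>0$
the payoff ranges. One might expect fast turnover in one population to make up
for slow turnover in the other. In the worst case, it does not.

\begin{theorem}\label{thm:twopop}
All trajectories converge to a unique turnover equilibrium, for all games with
payoff ranges $\Delta_x,\Delta_y$ and all priors of full support, if and only if
$\chi_x\ge\Delta_x$ and $\chi_y\ge\Delta_y$.
\end{theorem}

\noindent\emph{Proof.}
Shift the columns so that $0\le A_{ij}\le\Delta_x$. Equation~\eqref{amgm} becomes
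$2u_i\,\delta\pi_i^x\le(\Delta_x-\pi_i^x)u_i^2+\pi_i^x\sigma_y^2$. For
$\chi_x\ge\Delta_x$, Eq.~\eqref{fisher} then gives
\begin{equation}
\frac{d}{dt}\sigma_x^2\le-\kappa_x\chi_x\sigma_x^2
+\bar\pi^x(\sigma_y^2-\sigma_x^2),
\end{equation}
and likewise for $\sigma_y^2$. Hence $\max\{\sigma_x,\sigma_y\}$ decays
exponentially, and convergence follows as in Theorem~\ref{thm:conv}.

Conversely, suppose that $\chi_x<\Delta_x-\eta$ with $\eta>0$. Give the first
population three strategies and the second two. Set $\pi_3^x=0$ and, for $i=1,2$,
$\pi_i^x=\Delta_x-\eta+\eta y_i$ and $\pi_i^y=\Delta_yx_i$. Take the priors
$(\nu/2,\nu/2,1-\nu)$ and $(1/2,1/2)$. There is an equilibrium with $y_1=y_2$ and
$x_1=x_2=S/2$, where $S\ge1-\chi_x/(\Delta_x-\eta)>0$ for all $\nu$. Around it,
$a=x_1-x_2$ and $b=y_1-y_2$ obey the linearized equations
\begin{equation}
\dot a=-\frac{\chi_x\nu}{S}\,a+\frac{S\eta}{2}\,b,\qquad
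\dot b=\frac{\Delta_y}{2}\,a-\chi_yb .
\end{equation}
For small $\nu$ the determinant is negative. The equilibrium is then a saddle and
does not attract all trajectories. \hfill$\square$

\medskip
For example, the coordination game of Ref.~\cite{Juul} has
$\Delta_x=\Delta_y=3$. The bifurcations found there cannot occur, for any priors
of full support, once both turnover rates reach $3$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Games with many players}\label{many}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In an auction or a vote, each player faces $m=N-1$ opponents. If their strategies
$j_1,\dots,j_m$ are drawn independently from $\mathbf{x}$, then
$\pi_i=\mathbb{E}[a(i;j_1,\dots,j_m)]$ for some payoff table $a$. The payoff
range $\Delta$ is the largest change of $a$ obtained by changing $i$ alone. As
before, we normalize so that $0\le a\le1$ and $\Delta=1$.

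\begin{theorem}\label{thm:many}
Consider an $N$-player game within one population, with a prior of full support.

(a) If $\chi\ge\Delta$, then $\dim\att\le N-1$, whatever the number of
strategies.

(b) If $\chi\ge\Delta$ and $N=3$, all trajectories converge to a unique turnover
equilibrium.

(c) For every $\chi>0$,
$\dim\att\le1+\left[(\sqrt{N-1}+\tfrac12)\Delta/(\kappa\chi)\right]^{2/3}$.
\end{theorem}

The proof is in Appendix~\ref{app:volume}. Any two-player game can be written as
an $N$-player game with $a=m^{-1}\sum_lA_{ij_l}$. By Theorem~\ref{thm:chaos}, the
condition $\chi\ge\Delta$ in (a) and (b) is therefore sharp. For every $N$, it
separates attractors of bounded dimension from attractors of arbitrarily large
dimension.

Part (b) does not extend to all $N$. Take two strategies and a uniform prior, and
let a player earn $1$ for agreeing with the majority of seven opponents. The
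selection term then has slope $35/32$ at $x_1=1/2$, so this equilibrium is
unstable at $\chi=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have determined how far turnover alone can simplify replicator dynamics in
two-player games. The condition $\chi<\Delta$ is what a strategy needs in order
to persist by imitation when almost no newcomer plays it. It is the classical
error threshold, which involves no strategic interaction. Our results show that,
with two or three players, strategic interaction can produce no instability
before this point is reached, and can produce chaos immediately after. For two
players and a uniform prior, the largest attractor is then governed by the single
variable $z$, until it fills a finite fraction of the available dimensions.

These are worst-case statements. The chaotic attractors that we construct are
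small and slow, and a typical game may be far more stable than our bounds
require. The rate $\chi=0.0062$ fitted to auction data in Ref.~\cite{Juul} lies
well below the payoff range of a unit prize. Convergence there cannot be inferred
from the turnover rate alone, and has to be studied using the structure of the
auction.

Several problems are left open. We have not optimized the constants in
Eq.~\eqref{law}, and its lower bound is proved only for uniform priors. We also
do not know the exact turnover rate that guarantees convergence for $N\ge4$.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Contraction of volumes}\label{app:volume}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this appendix, we prove Theorems~\ref{thm:dim} and \ref{thm:many}. We use the
theorem of Douady and Oesterl\'e \cite{DO}: if, for some $t>0$, the derivative of
$\phi_t$ multiplies all $k$-dimensional volumes by at most a constant less than
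one at all points of the compact invariant set $\att$, then $\dim\att\le k$. We
may assume $k\le n-1$, as the conclusion is otherwise trivial.

Take $k$ independent solutions of Eq.~\eqref{var} along a trajectory in $\att$.
Arrange them as the columns of an $n\times k$ matrix $U$, and let
$U_i\in\mathbb{R}^k$ be its rows. Multiplying $U$ on the right by a constant
invertible matrix gives another such family and does not change the growth rate
of its volume.

\subsection{Many players above the threshold}

Let $\chi\ge1$. For one perturbation $u$, we have
$\delta\pi_i=\mathbb{E}[a(i;j_1,\dots,j_m)\sum_lu_{j_l}]$. At a given time, choose
the columns of $U$ orthonormal in the Fisher metric. The $k$ components of
$m^{-1/2}\sum_lU_{j_l}$ are then orthonormal random variables with mean zero. By
Bessel's inequality, the vector $\delta\pi_i\in\mathbb{R}^k$ satisfies
\begin{equation}\label{bessel}
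|\delta\pi_i|^2\le m\,\pi_i(1-\pi_i).
\end{equation}
Thus $2U_i\cdot\delta\pi_i\le(1-\pi_i)|U_i|^2+m\pi_i$. Summing
Eq.~\eqref{fisher} over the columns gives
\begin{equation}
\frac{d}{dt}\ln\det\sum_ix_iU_iU_i^T\le
k(1-\chi)+(m-k)\bar\pi-k\kappa\chi .
\end{equation}
For $k=m$ this is at most $-m\kappa\chi$. Fisher and Euclidean volumes are
comparable on $\att$, so Theorem~\ref{thm:many}(a) follows.

Now let $m=2$. At an equilibrium, $r_i=\chi+\bar\pi-\pi_i\ge1+\bar\pi-\pi_i$.
Equation~\eqref{bessel} for one perturbation gives
$2u_i\,\delta\pi_i\le\sqrt2\,[(1-\pi_i)u_i^2+\pi_i\sigma^2]$. By
Eq.~\eqref{fisher},
\begin{equation}
\frac{d}{dt}\sigma^2\le-(2-\sqrt2)\sum_ix_ir_iu_i^2 .
\end{equation}
Every equilibrium is therefore a hyperbolic sink. The vector field points into
the simplex, so the Poincar\'e-Hopf theorem shows that there is exactly one.

We now use the criterion of Li and Muldowney \cite{LiMuldowney}. If a flow on a
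simply connected domain has a compact absorbing set and a unique equilibrium, and
contracts areas at a uniform exponential rate in a smooth Riemannian metric, then
the equilibrium attracts all trajectories. The area contraction was proved above,
since that estimate holds on the whole interior of the simplex. This proves
Theorem~\ref{thm:many}(b), the case $n=2$ being one-dimensional and immediate.

\subsection{An optimized volume}

For a constant $\Lambda\ge0$, define
\begin{equation}\label{V}
V=\max_{w}\det M,\qquad M=\sum_i(w_i+\Lambda x_i)\,U_iU_i^T ,
\end{equation}
where the maximum is over $w_i\ge0$ with $\sum_iw_i=k$. For $\Lambda=0$ this is
the optimization problem behind John's ellipsoid and $D$-optimal designs
\cite{John,KW}. The function $V$ is continuous and positive. It is multiplied by
$(\det Q)^2$ when $U$ is replaced by $UQ$. By compactness, it is comparable on
$\att$ to the squared Euclidean volume spanned by the perturbations.

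Along a trajectory, $\ln V$ is locally Lipschitz. Fix a time at which it is
differentiable, and a maximizer $w$. With $w$ held fixed, $V-\det M$ is
nonnegative and vanishes at this time, so $V$ and $\det M$ have the same
derivative. Choose $Q$ so that $M=I$ at this time. Then
\begin{equation}\label{dV}
\frac{d}{dt}\ln V=2\sum_iw_i\,U_i\cdot\dot U_i
+\Lambda\frac{d}{dt}\sum_ix_i|U_i|^2 .
\end{equation}
Put $\rho_i=(w_i+\Lambda x_i)|U_i|^2$. From $M=I$ we obtain
\begin{equation}\label{facts}
0\le\rho_i\le1,\qquad\sum_i\rho_i=k,\qquad
\sum_iw_i(U_i\cdot U_j)^2\le|U_j|^2 .
\end{equation}
Moreover, $\partial\ln\det M/\partial w_i=|U_i|^2$. By optimality, $w$ is
supported on the rows of largest length. Hence
$k\max_j|U_j|^2=\sum_iw_i|U_i|^2\le k$, that is,
\begin{equation}\label{rows}
|U_j|\le1\qquad\text{for all }j .
\end{equation}

The damping caused by turnover is $\Gamma=\sum_i\rho_ir_i$. Let
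$\theta=\sum_i(x_i-x_i^0)_+$ be the total variation distance from the prior.
Since $\rho_i\le1$, the sum $\sum_i\rho_ix_i/x_i^0$ is at most $1/\kappa$, and
also at most $k+\theta/\kappa$. The Cauchy-Schwarz inequality
$k^2\le\Gamma\sum_i\rho_i/r_i$ then gives
\begin{equation}\label{Gamma}
\Gamma\ge\kappa\chi k^2,\qquad\Gamma\ge\frac{\chi k^2}{k+\theta/\kappa}.
\end{equation}

\subsection{A bound for all turnover rates}

Take $\Lambda=0$ and any number $m$ of opponents. For one perturbation,
Eq.~\eqref{bessel}, which holds for every $\chi$, gives
$|\delta\pi_l|\le\sqrt m\,\sigma/2$. We also have
$|\sum_lx_l\pi_lu_l|\le\sigma/2$. Since
$\delta\bar\pi=\sum_lx_l(\delta\pi_l+\pi_lu_l)$, it follows that
$|\delta\pi_i-\delta\bar\pi|\le(\sqrt m+\tfrac12)\sigma$. Apply this, for fixed
$i$, to the perturbation $u_j=U_i\cdot U_j$:
\begin{equation}
U_i\cdot\dot U_i\le(\sqrt m+\tfrac12)
\Big[\sum_jx_j(U_i\cdot U_j)^2\Big]^{1/2}-r_i|U_i|^2 .
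\end{equation}
We sum with the weights $w_i$, and use the Cauchy-Schwarz inequality together
with Eqs.~\eqref{facts}--\eqref{Gamma}. The result is
\begin{equation}\label{far}
\frac{d}{dt}\ln V\le(2\sqrt m+1)\sqrt k-2\kappa\chi k^2 .
\end{equation}
This is negative when $k^{3/2}>(\sqrt m+\tfrac12)/(\kappa\chi)$, which proves
Theorem~\ref{thm:many}(c) and the second bound in Eq.~\eqref{upper}.

For two players and $\epsilon\ge1/5$, we have $1/(\kappa\chi)\le25z$, so that
$\dim\att\le1+(38z)^{2/3}$. For $z<1/2$, the attractor is a point. It remains to
prove the first bound in Eq.~\eqref{upper} for $z\ge1/2$ and $0<\epsilon<1/5$.

\subsection{Two players near the threshold}

In this range, $\chi>4/5$ and $\epsilon<\chi/4$. Take $\Lambda=\sqrt k/\epsilon$.
Using $\sum_jx_jU_j=0$, we write Eq.~\eqref{var} as
\begin{equation}
\dot U_i=\sum_j\tilde A_{ij}x_jU_j-r_iU_i,\qquad
\tilde A_{ij}=A_{ij}-\sum_lx_lA_{lj}-\pi_j+\tfrac12 ,
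\end{equation}
where $|\tilde A_{ij}|\le3/2$. By Eq.~\eqref{facts},
$\sum_iw_i|U_i\cdot U_j|\le\sqrt k\,|U_j|$. We use this in the first term of
Eq.~\eqref{dV}, and apply Eq.~\eqref{key} to each column in the second:
\begin{equation}\label{near1}
\frac{d}{dt}\ln V\le3\sqrt k\sum_jx_j|U_j|
+\Lambda\epsilon\sum_jx_j|U_j|^2-\Gamma .
\end{equation}
Let $b=\sum_jx_j^0|U_j|^2$. By Eq.~\eqref{rows}, the two sums in
Eq.~\eqref{near1} are at most $\sqrt b+\theta$ and $b+\theta$, respectively.
Furthermore,
\begin{equation}
\Lambda\chi b\le\Gamma,\qquad
\Lambda\epsilon b\le\frac{\Lambda\chi b}{4},\qquad
3\sqrt{kb}\le\frac{\Lambda\chi b}{4}+\frac{9k}{\Lambda\chi}.
\end{equation}
Therefore
\begin{equation}\label{near2}
\frac{d}{dt}\ln V\le\sqrt k\,(12\epsilon+4\theta)-\frac{\Gamma}{2}.
\end{equation}

To control $\theta$, we add a bounded function to $\ln V$, following the method
of Leonov and Boichenko \cite{Leonov}. Let
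$\Phi=\theta+\ln\max_i(x_i/x_i^0)$. Summing Eq.~\eqref{repl} over the strategies
with $x_i>x_i^0$ gives $\dot\theta\le\bar\pi-\chi\theta$ at almost all times. The
strategy that maximizes $x_i/x_i^0$ has the smallest $r_i$, which is at most
$\Gamma/k$. By Eq.~\eqref{logs}, the second term of $\Phi$ thus grows at a rate
of at most $\epsilon-\bar\pi+\Gamma/k$. Hence
$\dot\Phi\le\epsilon-\chi\theta+\Gamma/k$. For $\sqrt k\ge44$,
Eqs.~\eqref{near2} and \eqref{Gamma} give
\begin{equation}\label{near3}
\frac{d}{dt}\left(\ln V+10\sqrt k\,\Phi\right)
\le\sqrt k\,(22\epsilon-4\theta)-\frac{\Gamma}{4}
\le\sqrt k\,(22\epsilon-4\theta)-\frac{\chi k^2}{4(k+\theta/\kappa)} .
\end{equation}
The right-hand side is negative if $\theta\ge6\epsilon$. If $\theta<6\epsilon$,
it is negative provided that
\begin{equation}
k^{3/2}>88\,\frac{\epsilon}{\chi}\,k+528\,z .
\end{equation}
Since $88\epsilon/\chi<22\le\sqrt k/2$, this holds when $k^{3/2}\ge1056\,z$.

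For such $k$, the right-hand side of Eq.~\eqref{near3} is a continuous negative
function of $\theta\in[0,1]$. As $\Phi$ is bounded, $V$ decays exponentially,
uniformly on $\att$. We conclude that
$\dim\att\le1+\max\{44^2,(1056z)^{2/3}\}$. For $z\ge1/2$ this is at most an
absolute constant times $z^{2/3}$, which completes the proof of
Theorem~\ref{thm:dim}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Games with prescribed dynamics}\label{app:chaos}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this appendix, we prove Theorem~\ref{thm:chaos}. The idea of realizing vector
fields on slow or center manifolds was developed for parabolic equations and
neural networks \cite{Polacik,Vakulenko}. The difficulty here is to cancel the
damping in $d$ directions at once while keeping the payoffs in $[0,1]$.

We use Fenichel's theorem \cite{Fenichel} in the following form. Suppose that a
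smooth system $\dot\xi=0$, $\dot\zeta=Z(\xi,\zeta)$ has a smooth graph of
equilibria $\zeta=\zeta_0(\xi)$, on which all eigenvalues of
$\partial Z/\partial\zeta$ have negative real part. Fix a closed ball of values
of $\xi$ and an integer $j\ge1$. Then every vector field sufficiently
$C^{j+1}$-close to this one, on a suitable compact neighborhood, has a locally
invariant and normally attracting graph over the ball. This graph tends to
$\zeta_0$ in $C^j$ as the perturbation tends to zero. Below, $\circ$ denotes the
componentwise product.

\subsection{Reduction to a quadratic system}

We first realize $F$ inside a system of the form
\begin{equation}\label{quad}
\dot Y=LY+Y\circ Y,\qquad Y\in\mathbb{R}^d ,
\end{equation}
where $L$ is a matrix. Every product is a difference of two squares. Thus
$F(\xi)=\lambda(1,\xi,q)$, where $q_j=\lambda_j(1,\xi,q_1,\dots,q_{j-1})^2$ for
$j=1,\dots,2g$, and the maps $\lambda$ and $\lambda_j$ are linear. For small
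$\mu>0$, consider
\begin{align}
\dot\xi&=\mu\,\lambda(e,\xi,q)+\mu^2\,\xi\circ\xi, &
\dot e&=e-e^2,\nonumber\\
\dot a_j&=\lambda_j(e,\xi,q_1,\dots,q_{j-1})-a_j+2\mu^2a_jq_j, &
\dot q_j&=a_j^2-q_j+\mu^2q_j^2 .\label{circuit}
\end{align}
In the $d=p+4g+1$ linear coordinates
\begin{equation}
Y=\left(\mu^2\xi,\;-e,\;\mu^2q_j+\mu a_j,\;\mu^2q_j-\mu a_j\right),
\end{equation}
these equations take exactly the form \eqref{quad}.

At $\mu=0$, the variable $\xi$ is constant, and the other equations in
\eqref{circuit} have the equilibrium $e=1$, $a_j=\lambda_j$, $q_j=\lambda_j^2$.
In the order $e,a_1,q_1,a_2,\dots$, their Jacobian is triangular with diagonal
entries $-1$. Fenichel's theorem therefore applies for small $\mu$. It also
applies after adding to Eq.~\eqref{circuit} any term of $C^2$ norm at most
$\mu^2$. On the resulting graph over $B$, we have $\dot\xi=\mu[F(\xi)+o(1)]$ in
$C^1$ as $\mu\to0$.

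We now fix $\mu$ small enough for the required tolerance, which also fixes $L$.
It remains to realize Eq.~\eqref{quad} in a game, on any given ball and with any
given $C^2$ accuracy.

\subsection{The game}

Call $K$ of the strategies active and the remaining $n-K\ge1$ idle, and set
$\nu=K/n$. An idle strategy earns $0$ against every opponent. An active strategy
$i$ earns $1$ against an idle one and $G_{ij}\in[0,1]$ against an active strategy
$j$. The payoff range is $1$. Let $S$ be the total frequency of the active
strategies, and write $x_i=Sy_i$ for them. Equation~\eqref{repl} gives
\begin{align}
\dot S&=S(1-S)(1-S+S\,y\cdot Gy)+\chi(\nu-S),\label{S}\\
\dot y_i&=S\,y_i\,[(Gy)_i-y\cdot Gy]
+\frac{\chi\nu}{S}\left(\frac1K-y_i\right).\label{y}
\end{align}
The distribution within the idle group does not enter these equations. It relaxes
to the uniform one at rate $\chi(1-\nu)/(1-S)$.

Take $K=5d$ and $G_{ij}=\frac12+W_{ij}$, where all row and column sums of $W$
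vanish. For uniform $y$, Eq.~\eqref{S} reads $\dot S=Sh(S)$, with
\begin{equation}
h(S)=(1-S)(1-S/2)-\chi+\chi\nu/S .
\end{equation}
We have $h'<0$ on $(0,1]$, $h(0^+)=\infty$, and $h(1)<0$. So $h$ has a unique
zero $S_*\in(0,1)$. It satisfies $1-3S_*/2<\chi$, that is, $S_*>2\epsilon/3$. Put
$r=\chi\nu/S_*$.

Let $H$ be the orthogonal $d\times d$ matrix
$H_{jl}=d^{-1/2}[\cos(2\pi jl/d)+\sin(2\pi jl/d)]$. Its entries are at most
$\sqrt{2/d}$ in absolute value. Define isometries from $\mathbb{R}^d$ into
$\mathbb{R}^{5d}$ by
\begin{equation}
J_1Y=\frac{(2Y,-Y,-Y,0,0)}{\sqrt6},\qquad
J_2Y=\frac{(0,0,0,HY,-HY)}{\sqrt2},\qquad
J=\frac{J_1+J_2}{\sqrt2}.
\end{equation}
Their ranges are orthogonal to the vector $\one$ of ones. The symmetric matrix
$\Omega=J_1J_2^T+J_2J_1^T$ is the identity on the range of $J$. On the orthogonal
complement of this range, its eigenvalues are $0$ and $-1$. Its entries are at
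most $\sqrt{2/(3d)}$ in absolute value. Finally,
\begin{equation}\label{square}
J^T(JY\circ JY)=\frac{Y\circ Y}{\sqrt{48}},
\end{equation}
because the contributions of the last two blocks cancel.

For small $\eta>0$, choose
\begin{equation}
W=\frac{rK}{S_*}\left(\Omega+\eta\,JLJ^T\right).
\end{equation}
The prefactor is $\chi K^2/(nS_*^2)\le225\,d^2/(4z)$. Hence
$|W_{ij}|\le46\,d^{3/2}/z+O(\eta)$. Since $z\ge100\,d^{3/2}$, this is less than
$1/2$ for small $\eta$, and all payoffs lie in $[0,1]$.

Substitute $y=(\one+\eta v)/K$ and $S=S_*(1+\eta s)$ into Eqs.~\eqref{S} and
\eqref{y}:
\begin{align}
\frac{\dot v}{r}&=(\Omega-I)v+\eta\left[JLJ^Tv+v\circ\Omega v
-\frac{v\cdot\Omega v}{K}\,\one+s\,(\Omega+I)v\right]+O(\eta^2),\label{v}\\
\dot s&=S_*h'(S_*)\,s+O(\eta).
\end{align}
The error estimates hold on compact sets, together with their derivatives. Write
$v=\sqrt{48}\,JY+v_\perp$, with $v_\perp$ orthogonal to $\one$ and to the range
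of $J$. At $\eta=0$, the variable $Y$ is constant, while $v_\perp$, $s$, and the
deviation of the idle group from uniformity decay exponentially. Fenichel's
theorem gives a normally attracting graph over any prescribed ball of values of
$Y$. On it, these variables tend to zero in $C^2$ as $\eta\to0$.

We multiply Eq.~\eqref{v} by $J^T/\sqrt{48}$, and use $J^T(\Omega-I)=0$,
$J^T\one=0$, and Eq.~\eqref{square}. On the graph, this gives
\begin{equation}
\dot Y=r\eta\,[\,LY+Y\circ Y+o(1)\,]\qquad\text{in }C^2 .
\end{equation}
This is the required realization of Eq.~\eqref{quad}, and proves
Theorem~\ref{thm:chaos}(a).

\subsection{Chaotic attractors}

Plykin \cite{Plykin} constructed a smooth embedding of a disk into itself that has
a hyperbolic attractor with one expanding direction. Passing to an iterate and to
a mixing component, we may assume that the map preserves orientation and is
topologically mixing on the attractor. Such an embedding is isotopic to the
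inclusion of the disk in the plane. It is therefore the period map of a smooth
$2\pi$-periodic vector field on $\mathbb{R}^2$. Hyperbolic attractors persist,
with their orbit structure, under $C^1$-small perturbations \cite{KH}. We may thus
replace this vector field by a polynomial $f(\cos t,\sin t,\xi)$, fixed once and
for all.

Now let one clock drive $\ell$ copies of this system:
\begin{equation}
\dot\omega=(1-|\omega|^2)\,\omega+(-\omega_2,\omega_1),\qquad
\dot\xi^{(j)}=f(\omega,\xi^{(j)}),\quad j=1,\dots,\ell,
\end{equation}
with $\omega\in\mathbb{R}^2$. This polynomial vector field has size at most
$C_0\ell$, where $C_0$ is an absolute constant. The set $|\omega|=1$ attracts
exponentially. On it, the period map is a product of $\ell$ maps, each with a
mixing hyperbolic attractor. The flow therefore has a transitive hyperbolic
attractor with $\ell$ expanding directions.

If $\ell\le c\min\{n,z^{2/3}\}$ with $c$ small enough, part (a) applies. Take a
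ball containing the attractor in its interior, and a tolerance small enough for
the attractor to persist. The manifold in (a) is normally attracting, so we obtain
a hyperbolic attractor of Eq.~\eqref{repl} in the whole simplex. It contains the
unstable manifolds of its orbits, which have dimension $\ell+1$. This proves
Theorem~\ref{thm:chaos}(b).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity of turnover equilibria}\label{app:ppad}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this appendix, we prove Theorem~\ref{thm:ppad}. Constants may depend on
$\chi$.

Let $\chi\ge1$, and start from the uniform state. The convex set where all
$x_i\ge1/(3n)$ is forward invariant. The velocity $u_i=\dot x_i/x_i$ solves
Eq.~\eqref{var}, and initially $\sigma\le1$. Equation~\eqref{key} needs only
$0\le A_{ij}\le1$, and it gives $(\dot x_i/x_i)^2\le3n\,e^{-t/n}$. Hence
$|\dot x_i|\le x_i/(2n)$ at a time $T=O(n\ln n)$.

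We approximate the trajectory by Euler steps of length $\tau$, rounding within the
simplex to accuracy $\tau^2$. For $\tau$ small compared with $1/n$, these steps
stay in the same convex set. Each makes an error of $O(\sqrt n\,\tau^2)$ in Fisher
distance. The flow does not increase this distance, so the total error is
$O(\sqrt n\,T\tau)$. An inverse polynomial $\tau$ is thus sufficient, and the
algorithm runs in polynomial time.

Now let $\chi<1$. Chen, Deng, and Teng \cite{CDT} proved that it is PPAD-hard to
find a Nash equilibrium of a two-player game, with payoffs in $[0,1]$, to inverse
polynomial accuracy in the payoffs. Rescale the two payoff matrices to $[1/2,1]$,
and use them as the off-diagonal blocks of a $K\times K$ matrix $G$ with zero
diagonal blocks. Suppose that a distribution $y$ has regret
$\max_i(Gy)_i-y\cdot Gy\le\gamma\le1/8$, and let $\alpha$ be its mass on the first
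block. The best payoff is at least $1/4$ and $y\cdot Gy\le2\alpha(1-\alpha)$, so
$\alpha(1-\alpha)\ge1/16$. Normalizing the two blocks then gives an
$O(\gamma)$-approximate Nash equilibrium of the original game. Finding such a $y$
for inverse polynomial $\gamma$ is therefore PPAD-hard.

Add $n-K$ idle strategies to $G$ as in Appendix~\ref{app:chaos}, and suppose that
$|\dot x_i|\le x_i/n$ for all $i$. Then all $x_i$ are positive,
$\dot S\le S/n$, and $\dot y_i\le2y_i/n$. Equation~\eqref{S} gives
$(1-S)^2\le\chi+1/n$, so $S$ is bounded away from zero for large $n$.
Equation~\eqref{y} gives
\begin{equation}
(Gy)_i-y\cdot Gy\le\frac{2}{nS}+\frac{\chi K}{nS^2}=O\!\left(\frac Kn\right).
\end{equation}
Taking $n$ to be a sufficiently large fixed power of $K$ completes the reduction.

\end{document}
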